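# Sublinear and Superlinear Chains of Thought for the Median in Hard-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

How many chain-of-thought (CoT) steps does a transformer need to find the median of $N$ numbers with $B$ bits each? For unique hard attention, Amiri et al. (2025) give the answer $\Theta(N)$. We show that this fails in both directions once $B$ grows. For $B\le N^{0.99}$, the optimal length with $L$ layers is $N/(\log B)^{L-\Theta(1)}$. It is therefore **sublinear** in $N$ whenever $B\to\infty$ in this range, including the high-sensitivity regime that motivated the task. For $B=N$ and a polynomial vocabulary, the optimal length is $N^{1+2^{-\Theta(L)}}$, which is **superlinear** in $N$ at every depth. With an unrestricted vocabulary, one layer and $O(N+B)$ steps suffice. Our methods also show that, for $L\ge2$, a dot-by-dot CoT for Parity needs $2^{\Theta(N^{1/(L-1)})}$ dots.

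## 1 Introduction

Chain-of-thought reasoning lets a transformer of fixed depth solve harder problems by generating more tokens. Each token costs a decoding step, so it matters how short a CoT can be. Amiri et al. (2025) studied this question for unique-hard-attention transformers (UHATs), and stated linear lower bounds for Parity, Multiplication, Median and Reachability.

Median differs from Parity in having two size parameters. Its input has $NB$ tokens, while the stated bound is $\Omega(N)$. The lower-bound proof treats $B$ as a constant, and the matching construction uses $B$ attention heads. Yet the task is motivated by its sensitivity when $N\ll 2^B$, which forces $B$ to grow. With a bounded number of heads, the complexity of Median in this regime was left undetermined.

Longer numbers have two effects. They take more work to compare, but they also supply more positions at which the transformer can compute before decoding begins. We show that either effect can dominate:

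| Bit length | Vocabulary | Optimal CoT length |
|---|---|---|
| $2\le B\le N^{0.99}$ | polynomial or unrestricted | $N/(\log B)^{L-\Theta(1)}$ |
| $B=N$ | polynomial | $N^{1+2^{-\Theta(L)}}$ |
| $B=N$ | unrestricted | $\Theta(N)$ |

Here the depth $L$ is any sufficiently large constant, and the number of heads is bounded. The first row gives a sublinear CoT for one of the four tasks of Amiri et al., within their own model. The second improves their lower bound by a polynomial factor. The third shows that no argument that ignores vocabulary size can give this improvement.

## 2 Background

### 2.1 The Median Task

The input lists $N\ge2$ numbers of $B\ge2$ bits each, with one token per bit and the most significant bit first. The answer consists of the $B$ bits of the $\lfloor N/2\rfloor$-th smallest number. We call the numbers *rows* and the bit positions *columns*. Rows are ordered by value, with ties broken by index. Logarithms are to base 2.

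### 2.2 Model of Transformers

We use the model of Amiri et al. (2025), with $L$ layers and $H$ heads. The initial activation at a position is the sum of a token embedding and a positional encoding. A head at position $i$ scores each position $j\le i$ by a bilinear form in their previous-layer activations. It selects the highest score, breaking ties by a fixed order on positions. Linear images of the selected activations are added to the activation at $i$, and an arbitrary map $f^{MLP}$ is applied. The last top-layer activation determines the next token.

### 2.3 Formalizing CoTs

A CoT is a generated string that ends in the answer. Its length is its worst-case number of tokens, including the answer. One transformer handles all inputs with given parameters $N,B$. It may depend on those parameters, but $L$ and $H$ are constants.

Our lower bounds allow arbitrary width and precision. A construction has *polynomial size* if its vocabulary, its width and a lookup table for $f^{MLP}$ have size polynomial in the prompt length. Unless called absolute, implicit constants may depend on all fixed parameters.

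## 3 Results: A Generic CoT Bound for Long Prompts

Theorem 3.3 of Amiri et al. (2025) allows a constant fraction of the prompt to be fixed. When $B$ is large, that is enough to fix the leading bit of every number. We need a bound that distinguishes the prompt length from the number of bits that vary. As usual, a *restriction* assigns values to some variables and leaves the others free.

**Theorem 1 (Generic bound).** *For all $L,H$ there is $c>0$ with the following property. Let $x(z)$, $z\in\{0,1\}^m$, be prompts of length $n\ge m$ in which each token depends on at most one bit of $z$. Put $D=\lceil\log(n/m)\rceil+2L$. Suppose that a UHAT generates on these prompts a CoT of length $K$, where*
$$1\le K\le cm/D^{L-1}.$$
*Then there is a restriction such that:*

1. *the CoT is constant on the inputs consistent with it;*
2. *it leaves $f\ge cm/D^{L-1}$ variables free;*
3. *if $n\le m^2$ and $m$ is large, the numbers of variables set to 0 and to 1 differ by at most $f/2$.*

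The proof is in Appendix B. We treat an attention head as a decision list and apply a switching lemma to the whole adaptive sequence of lists used by the CoT. The first layer costs a constant factor in the number of free variables. Each later layer costs a factor $O(D)$. It is essential for Median that this factor is governed by $\log(n/m)$ rather than $\log n$.

## 4 Results: Application to Algorithmic Problems

### 4.1 Median of Short Numbers

**Theorem 2.** *Every $L$-layer UHAT CoT for Median has length $\Omega\big(N/(\log B)^{L-1}+B\big)$, whatever its vocabulary.*

*Proof.* The answer alone has $B$ tokens, so assume $B\le N$. Let $z$ consist of the leading bits of the rows, and fix all other bits. The median begins with 0 exactly when $z$ has at least $\lfloor N/2\rfloor$ zeros. For large $N$, no restriction with properties 2 and 3 decides this. Apply Theorem 1 with $m=N$ and $n=NB$. ∎

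Our main construction shows that the loss of logarithmic factors is real.

**Theorem 3 (Sublinear CoT).** *For $0<\gamma\le1$ there is $L_0=O(\log(2/\gamma))$, with an absolute implicit constant, such that the following holds for every fixed $L\ge L_0$. Median has a CoT of length*
$$O\!\left(\frac{N}{(\log B)^{L-L_0}}+B^{1+\gamma}\right),$$
*generated by a polynomial-size UHAT with $L$ layers and a bounded number of heads.*

Theorems 2 and 3 give the first row of the table. For $B=\Theta(\log N)$, the optimal length is $N/(\log\log N)^{L-\Theta(1)}$. Thus the $\Omega(N)$ bound in Theorem 4.8 of Amiri et al. (2025) holds for each fixed $B$, but not uniformly in $B$.

**Why is Theorem 3 nontrivial?** Comparing two rows directly occupies about $B$ positions, so a layer can make only $O(N)$ such comparisons. A constant number of rounds of $O(N)$ comparisons can leave $\Omega(N)$ candidates even for the maximum (Valiant, 1975).

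We avoid this obstacle by looking inside the numbers. Cut the columns into windows, and sample different rows in each window. If a row shares a long prefix with many others, then in almost every window of that prefix it coincides with a sample. There it can reuse the sample's comparisons. The remaining windows are few enough to inspect directly.

In this way the prompt positions sort each block of about $B^2$ rows into small buckets. The CoT then selects across the blocks while reading few rows. The proof is in Appendices C.1–C.3.

### 4.2 Median of Long Numbers

The term $B^{1+\gamma}$ in Theorem 3 cannot be replaced by $B$.

**Theorem 4 (Superlinear lower bound).** *Fix $L,H$, $a\ge1$ and $\eta>0$. Let $N$ be large and $N^{1/a}\le B\le N^a$. Every $L$-layer, $H$-head UHAT for Median with at most $N^a$ token types needs a CoT of length at least*
$$B\cdot N^{2^{1-L}-\eta}.$$

Independent random restrictions are unsuitable here, because they separate the rows after a few columns. We instead restrict whole groups of rows to agree. Each layer after the first reduces the group size to roughly its square root. At the end, the CoT must check many columns of every row in a surviving group. See Appendix C.4.

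Taking $B=N$ and $\gamma=2^{-\Omega(L)}$ in Theorem 3 gives the upper bound in the second row of the table. The next result shows that Theorem 4 needs a hypothesis on the vocabulary.

**Theorem 5.** *With an unrestricted finite vocabulary, a UHAT with one layer and two heads computes Median with a CoT of length $O(N+B)$.*

The proof is in Appendix C.5.

### 4.3 Optimal Dot-by-Dot CoTs

Amiri et al. (2025, Theorem 4.11) place the number of dots needed for Parity between superpolynomial and exponential. Theorem 1 determines the tradeoff between dots and generated tokens.

**Corollary 6.** *Fix $L$ and $H\ge2$. If a fixed number $T$ of dots follows an $N$-bit input, the optimal CoT length for Parity, not counting the dots, is*
$$\Theta\!\left(1+\frac{N}{\log^{L-1}(2+T/N)}\right).$$
*For $L\ge2$, the least $T$ that permits an immediate answer is $2^{\Theta(N^{1/(L-1)})}$.*

The proof is in Appendix B.3.

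## 5 Discussion

### 5.1 Implications

Input positions are a computational resource. For $B\le N^{0.99}$, Median costs about as much as Parity on $N$ bits followed by $NB$ dots, up to a constant number of layers. This holds even though any bit of the Median input can affect the answer.

Vocabulary is a separate resource. At $B=N$, one layer with an unrestricted vocabulary beats every fixed depth with a polynomial vocabulary by a polynomial factor.

### 5.2 Related Work

**CoT length.** The closest work is Amiri et al. (2025), whose bounds on Median have, to our knowledge, not previously been improved. Barceló et al. (2025) characterize one-layer CoT length by decision-tree rank. Baliga and Kim (2026) prove tight linear bounds for autoregressive multiplication, with prompt length proportional to the number of varying bits. Tomlinson et al. (2026) prove linear bounds in a bounded-bandwidth abstraction of attention. Li et al. (2026) simulate word RAMs by CoT. We use a simple form of such a simulation, but simulation alone cannot give Theorem 3, since a sequential algorithm must inspect every row. Pfau et al. (2024) study the power of filler tokens.

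**Selection and string algorithms.** Hagerup (1994) finds the minimum of a set of strings with linear parallel work, in constant expected time or doubly logarithmic deterministic time. Our preprocessing is deterministic and has constant depth, but leaves small buckets unsorted. It borrows blind trie search (Ferragina and Grossi, 1999), repeated thinning (Munro and Paterson, 1980) and treaps (Seidel and Aragon, 1996). Our decoding phase adapts selection in sorted columns (Frederickson and Johnson, 1982). Gao et al. (1993) find the maximum with $O(N+B)$ unary predicates. Theorem 5 is an analogue for the median, using pairing as in Boyer and Moore (1991).

**Restrictions.** Theorem 1 adapts the encoding proof of the switching lemma (Razborov, 1995) and the idea of multi-switching (Impagliazzo et al., 2012; Håstad, 2014). Theorem 4 combines the standard sunflower reduction, based on Erdős and Rado (1960), with shrinking groups in the spirit of Valiant (1975).

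### 5.3 Limitations and Open Questions

Our results concern worst-case expressivity. The constructions are nonuniform and have large constants, and we make no claim that they are learnable. We have not determined the additive constant in the exponent $L-\Theta(1)$, or the multiplicative constant in $2^{-\Theta(L)}$.

**Open Problem.** Does Median with $B=\lceil2\log N\rceil$ have a UHAT CoT of length $o(N)$ over a vocabulary of constant size?

## 6 Conclusion

The CoT length of Median depends on bit length, depth and vocabulary. Moderately long numbers permit fewer than linearly many steps in $N$. Very long numbers force more than linearly many, unless the vocabulary is superpolynomial.

## Appendix A: FAQ

1. *Does Theorem 3 contradict the generic bound of Amiri et al.?*

   No. Their application to Median fixes a fraction $1/(10B)$ of the input, and their generic bound requires this fraction to be a constant.

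2. *Do the lower bounds rely on repeated numbers?*

   No. Appending each row's index as its least significant bits makes the numbers distinct. If $B\ge2\log N$, both proofs go through with these columns held fixed.

## Appendix B: General Theoretical Results

### B.1 Attention and Decision Lists

A *decision list* of width $w$ is a sequence of terms, each a conjunction of at most $w$ literals, such that some term is true on every input. A *lookup* returns the first true term.

**Fact B.1.** *Suppose every layer-$(l-1)$ activation in the prompt is computed by a decision tree of depth at most $w$. Given the query activation of a layer-$l$ head, one lookup of width $w$ finds its best visible prompt position and the activation there.*

*Proof.* List the leaves of the trees at all visible prompt positions, sorted by score and then by the tie-breaking order. ∎

A *list algorithm* makes lookups, choosing each list from the earlier answers. Its *canonical tree* under a restriction performs a lookup as follows. Find the first term not yet falsified. If it has no free variables, return it. Otherwise query all its free variables in order, and repeat. Queried values are kept for later lookups.

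A *$p$-random restriction* independently leaves each variable free with probability $p$, and otherwise sets it uniformly.

**Lemma B.2.** *Let a list algorithm make at most $k$ lookups of width $w$. Under a $p$-random restriction with $p\le1/2$, its canonical tree has depth at least $s$ with probability at most $2^k(32pw)^s$.*

*Proof.* For each such restriction $\rho$, choose a path and truncate it after $s$ queries. The queries form blocks, one for each term examined. Let $\rho^*$ extend $\rho$ by setting each block to agree with its term.

Record how many of the $s$ queries belong to each lookup, which gives at most $2^{s+k}$ possibilities. For each query, also record its place in its term, its answer on the path, and whether it ends its block. This gives at most $(4w)^s$ possibilities.

The record and $\rho^*$ determine $\rho$. Suppose the blocks decoded so far have been reset to their path values. The first unfalsified term of the current list is then the term that the canonical tree examines next. Indeed, earlier terms remain falsified, and the next block was set to agree with this term if it has free variables. If the record assigns more queries to this lookup, decode the next block and reset it. Otherwise the term is the lookup's answer, which determines the next list. After $s$ variables have been identified, freeing them recovers $\rho$.

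Finally, $\Pr[\rho]/\Pr[\rho^*]=(2p/(1-p))^s\le(4p)^s$. Summing over records proves the bound. ∎

### B.2 Proof of Theorem 1 (Generic Bound)

Let $A$ be a large constant. Put $w_1=1$, $w_l=D$ for $l\ge2$, and
$$p_l=\frac1{Aw_l},\qquad \mu=m\prod_{l=1}^Lp_l=\frac{m}{A^LD^{L-1}},\qquad s=\frac{\mu}{100L}.$$
We choose $c$ after $A$, so small that $\mu$ is large and $KL(H+1)\le s$.

Draw a uniform $y\in\{0,1\}^m$. Draw sets $[m]=R_0\supseteq\dots\supseteq R_L$, retaining each element at step $l$ with probability $p_l$. Stage $l$ begins by setting the still-free variables outside $R_l$ according to $y$. Given the earlier stages, this is a $p_l$-random restriction.

**Stages $l<L$.** Inductively, the layer-$(l-1)$ activations in the prompt have trees of depth at most $w_l$. By Fact B.1, each layer-$l$ activation has a list algorithm with $H+1$ lookups: one for its own previous activation and one per head.

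After the random restriction, visit the prompt positions in order. If the current canonical tree at a position has depth at least $D$, fix the variables along a longest path. Afterwards, every layer-$l$ activation has a tree of depth at most $D$.

Let $r=\lceil s/D\rceil$. Suppose these visits fix at least $rD$ variables. Take the first $r$ positions that fix anything, or all such positions if there are fewer. They account for at least $rD$ variables, so the concatenation of their algorithms has canonical depth at least $rD$. By Lemma B.2 and a union bound over sets of at most $r$ positions, this has probability at most
$$(en/r)^r\,2^{(H+1)r}\,(32/A)^{rD}.$$
Since $D\ge2L$,
$$n/r\le nD/s\le100L\cdot2^D\cdot A^{D/2}\cdot2^{LD}.$$
The probability is therefore at most $(C/\sqrt A)^{rD}$, where $C$ depends only on $L,H$. For large $A$ it is at most $1/(10L)$.

Otherwise the visits fix at most $2s$ variables. If $r=1$, they fix none. If $r>1$, then $rD<s+D<2s$.

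**Stage $L$.** The whole CoT has a list algorithm with at most $KL(H+1)\le s$ lookups of width $w_L$. This is because activations at earlier CoT positions are already known, and can be compared with the best prompt position. By Lemma B.2, the canonical depth is below $\lceil s\rceil$ except with probability $(64/A)^s\le1/(10L)$. Fix the variables along any path. The CoT is now constant.

**Conclusion.** With probability at least $0.9$, all stages succeed. The final restriction then differs in at most $2sL=\mu/50$ places from the one that is free on $R_L$ and equals $y$ elsewhere. By Chebyshev's inequality, with probability at least $0.8$ the latter has at least $\mu/2$ free variables and imbalance at most $10\sqrt m$.

Choose an outcome in which both events hold. Then $f\ge0.48\mu$, and the imbalance is at most $10\sqrt m+\mu/25$. If $n\le m^2$ and $m$ is large, then $\mu\ge50\sqrt m$, so the imbalance is at most $f/2$. ∎

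### B.3 Proof of Corollary 6 (Dot-by-Dot CoTs)

Parity is nonconstant while any variable is free, so Theorem 1 gives the lower bounds.

For the upper bounds, if $T<4LN$, use the $N$ prefix parities. Otherwise let $d=\lfloor\log(T/(LN))\rfloor$. Cover the input by $\lceil N/d^{L-1}\rceil$ trees of height $L-1$ and arity at most $d$. Assign a dot to every pair consisting of an internal node and a guess for the parities of its children. Place lower nodes first. This uses at most $LN2^d\le T$ dots.

Layer $l<L$ identifies the correct guesses at height $l$. In layer 1, one head looks for a 1 where 0 was guessed, and the other for a 0 where 1 was guessed. In later layers, a head looks for a correct guess at a child whose parity contradicts the current guess.

In layer $L$, each decoding step retrieves the correct guess at the next root and adds its parity to the running total. If $d^{L-1}\ge N$, there is only one root. ∎

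## Appendix C: Applications to Median

### C.1 Parallel Computation in the Prompt

For bounded $B$, Theorem 3 follows by running linear-time selection with the simulation in C.3. We therefore assume that $B$ is large in terms of $L$ and $\gamma$.

**Cell programs.** A *cell* has a fixed address and stores a word of $O(\log(NB))$ bits. Cells are written once, in rounds, and round 0 holds the input. Every later cell performs one *search*:

1. It optionally takes a query word from a fixed earlier cell.
2. It ranks the possible (address, content) pairs by a fixed rule depending on the query.
3. It finds the best pair occurring in earlier rounds, and stores a function of that pair and the query.

A constant number of searches can follow a pointer, evaluate any function of a few words, or evaluate an unbounded fan-in AND or OR. Two rows given by pointers can be compared on $\ell$ consecutive columns with $O(\ell)$ cells and $O(1)$ rounds, yielding their first difference. We call this a *direct comparison*.

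**Blocks.** Partition the rows into consecutive blocks. Starting from the right, use sizes $1,2,4,\dots$, up to the largest power of two at most $B^2$, and then repeat that size. Truncate the leftmost block as necessary. The number $J$ of blocks satisfies
$$N/B^2\le J=O(N/B^2+\log B).$$
The rightmost block has one row and needs no preprocessing.

**Lemma C.1.** *Suppose each other block has a cell program with a constant number $R$ of rounds and $O(B)$ cells per row. A polynomial-size UHAT with boundedly many heads can execute all these programs inside the prompt. It uses one initial layer and two layers per round, or one layer for a round without queries.*

*Proof.* Host each block's program in the next block, which is at least half as large. Divide the host positions into $R$ consecutive parts, and place round $r$ in part $r$. Each position hosts $O(1)$ cells, and every search respects causal masking.

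The initial layer converts activations to one-hot codes. From then on, an activation is the one-hot code of its layer, position, token and hosted words. There are polynomially many codes, and a bilinear form can assign an arbitrary score to each pair of them. Use one head per hosted cell, first to fetch its query and then to search. The heads write to separate subspaces, and $f^{MLP}$ looks up the new code. ∎

**Tools.** Fix a block and a parameter $t$ with $B^{\Omega(1)}\le t\le B$. Thus any fixed power of $\log B$ is $o(t)$. Here and in C.2, the exponents in $\mathrm{poly}(t)$ and the constants in "$O(1)$ rounds" are absolute. Every row keeps its own copy of any computation of size $\mathrm{poly}(t)$ that it needs.

*(a) Counting.* On $M$ bits, constant-depth circuits of size $\mathrm{poly}(M)$ can distinguish at most $k$ ones from at least $2k$ ones, for any $k$ (Stockmeyer, 1983; Ajtai and Ben-Or, 1984). They can also count exactly up to $O(\log M)$ (Fagin et al., 1985).

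*(b) Listing.* Let $S\subseteq[B^2]$ be a set whose members a search can recognize, and let $t\le k\le\mathrm{poly}(t)$. For every modulus $q\le k^2$ and every residue, search for the first member of $S$ with that residue. Then erase duplicates.

The resulting table has $k^4$ slots and contains the first $\min(k,|S|)$ members of $S$. Indeed, at most $2k\log B$ primes divide the differences between such a member and its predecessors, and there are more primes than this below $k^2$.

Listing with parameter $2k$ and applying (a) gives a *$k$-test*. It accepts if $|S|\ge2k$ and rejects if $|S|\le k$.

*(c) Fixed choices.* Suppose a random choice succeeds with probability at least $1/2$ in each of $2^{\mathrm{poly}(t)}$ situations. By a union bound, some fixed list of $\mathrm{poly}(t)$ choices contains a successful one for every situation. We can try all of them in parallel and take the first that passes a test.

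### C.2 Sorting a Block into Small Buckets

**Lemma C.2 (Blind search).** *Let $t\le s\le\mathrm{poly}(t)$. Suppose a set $S$ of at least $s^3$ rows shares a table of at most $s$ reference rows. On a given interval of $\ell$ columns, every member of $S$ can be compared with every reference in $O(1)$ rounds, using $O(\ell)+\mathrm{poly}(t)$ cells per member.*

*Proof.* List $S$ with parameter $s^3$. Map the table's slots at random to pairs of references. The occupied slots cover all pairs with probability at least $1-s^2e^{-s}$. By (c), we can therefore assign the pairs to distinct members, which compare them directly. Let $\Delta$ be the set of first-difference columns found.

A row $x$ chooses a reference $r^*$ that agrees with it for longest on the columns of $\Delta$. It compares itself directly with $r^*$, finding a first difference $d$, possibly $\infty$.

If $d<\infty$, no reference agrees with $x$ through column $d$. Such a reference would first differ from $r^*$ at $d$, so $d\in\Delta$, contradicting the choice of $r^*$.

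Now let another reference first differ from $r^*$ at $e$. Since the entries are bits, the preceding observation excludes $d=e<\infty$. Its first difference from $x$ is therefore $\min(d,e)$. ∎

Put $g=t^9$ and $G=t^{11}$. The next lemma is the key step.

**Lemma C.3 (Almost all comparisons).** *Let $Q$ be a group of rows with $g\le|Q|\le2G$. In $O(1)$ rounds, with $O(B)+\sqrt B\,\mathrm{poly}(t)$ cells per row, every member can mark each other member as smaller, larger or unknown. All marks are correct, and rows at distance at least $g$ in the sorted order of $Q$ are never marked unknown.*

*Proof.* Cut the columns into at most $\lceil\sqrt B\rceil$ windows of length at most $\lceil\sqrt B\rceil$. For each window, fix $t^3$ orderings of the block's row indices. The window's *samples* are the first members of $Q$ in these orderings.

We can choose the orderings so that the following holds for all $Q$:

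$(*)$ Every $U\subseteq Q$ with $|U|\ge g$ contains a sample in all but fewer than $G$ windows.

Indeed, $|U|/|Q|\ge1/(2t^2)$, so random orderings miss $U$ in a given window with probability at most $e^{-t/2}$. A union bound over $U$, $Q$ and sets of $G$ windows bounds the failure probability by
$$(2B^2+1)^{2G}\,B^G\,e^{-tG/2}<1.$$

In each window, use Lemma C.2 to compare every member with every sample. Call the window *covered* for a row $x$ if $x$ equals a sample there. In that case, $x$ obtains its comparisons with all members on that window by reading their comparisons with the sample.

Using (b), $x$ also lists its first $G$ uncovered windows. On each listed window it compares itself directly with all members of $Q$. This takes $\sqrt B\,\mathrm{poly}(t)$ cells.

Consider the longest initial run of windows that are covered or listed. Row $x$ now knows its order relative to every member that differs from it on this run. If the run contains all windows, it knows all comparisons.

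Otherwise the run contains $G$ uncovered windows. Let $U$ be the set of members that agree with $x$ on the run. No sample of an uncovered window in the run lies in $U$, so $(*)$ gives $|U|<g$. Finally, $U$ is defined by a common prefix, so it is an interval of the sorted order containing $x$. ∎

Put $\lambda=\lceil10\log B\rceil$.

**Lemma C.4 (Thinning).** *Let $A$ be a set of more than $G$ rows. Within the resources of Lemma C.3, one can select $A'\subseteq A$ such that, for every interval $I$ of the sorted order,*
$$|A'|\le\lambda^2|A|/g,\qquad |A\cap I|\le8g\,|A'\cap I|+8\lambda|A|/t^2.$$

*Proof.* Call a dyadic interval of row indices *heavy* if its intersection with $A$ passes the $G$-test. Group the rows of $A$ by the largest non-heavy dyadic interval containing them. Each group has fewer than $2G$ rows. Its interval is either the root or a child of a heavy interval. Each level has at most $|A|/G$ heavy intervals, so there are at most $\lambda|A|/G$ groups.

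In each group we select at most $\lambda t^2$ rows, leaving no run of more than $7g$ unselected rows in sorted order. A group that fails the $g$-test has fewer than $2g$ rows, and we select nothing from it.

List each other group and apply Lemma C.3. Take the first occupied slot in each of $\lambda t^2$ random orderings of the table. These rows hit every run of $g$ rows with probability at least $1-2Ge^{-\lambda/2}\ge1/2$. To apply (c), we need a test.

For each row $x$, count the rows $y$ that $x$ knows to be larger and for which no selected row knows that it lies weakly between $x$ and $y$. Using (a), accept if all counts are at most $3g$, and reject if some count is at least $6g$.

A selection that hits every run of $g$ rows is accepted. For if $y$ is at least $3g$ places above $x$, then some selected row between them is at distance at least $g$ from both. A selection that misses a run of more than $7g$ rows is rejected, because of the count at the lowest row of that run.

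Let $A'$ be the union of the accepted selections. Its size is at most $(\lambda|A|/G)\lambda t^2=\lambda^2|A|/g$. Every group $Q$ satisfies $|Q\cap I|\le8g(|A'\cap Q\cap I|+1)$. Summing over the groups gives the second inequality. ∎

**Lemma C.5 (Buckets).** *In $O(\log(2/\gamma))$ rounds, with $O(B)$ cells per row, one can give each row of a block an $O(\log B)$-bit key such that a smaller key implies a smaller row, and at most $B^{\gamma/2}$ rows share a key.*

*Proof.* A *bucket* is the set of rows with a given key. Initially all keys are equal. Suppose all buckets have size at most $u$, where $B^{\gamma/2}\le u\le B^2$. Put $t=\lceil u^\delta\rceil$. Here $0<\delta\le1/200$ is an absolute constant, small enough that all the $\mathrm{poly}(t)$ costs are at most $\sqrt B$. We reduce the bound to $u/t\le u^{1-\delta}$ in $O(1)$ rounds. Repeating this $O(\log(2/\gamma))$ times proves the lemma.

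Let $s=(2G)^4$. A bucket that fails the $s^3$-test has fewer than $2s^3\le u/t$ rows, and we only append zeros to its key. Process all other buckets $S$ in parallel, as follows.

*Choosing splitters.* Put $A_0=S$. While $A_j$ passes the $G$-test, obtain $A_{j+1}$ from it by Lemma C.4. Each step shrinks the set by a factor of at least $t$. The process therefore stops at some $d\le1/\delta$, with $|A_d|<2G$. If an interval $I$ avoids $A_d$, then
$$|S\cap I|\le\sum_{j<d}(8g)^j\,\frac{8\lambda|A_j|}{t^2}\le\frac{8\lambda u}{t^2}\sum_{j<d}(8\lambda^2)^j\le\frac{u}{2t}.$$
List the splitters $A_d$ in a table with $s$ slots. By Lemma C.2, compare every row of $S$ with every splitter on all $B$ columns.

*Labelling splitters.* We need increasing labels without computing exact ranks. A priority order on the slots defines a binary search tree on the splitters. In it, $y$ is an ancestor of $x$ exactly when $y$ has top priority among the splitters weakly between them. With random priorities, the height is $O(\log t)$ with probability at least $1/2$ (Seidel and Aragon, 1996).

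By (a), we can test this height bound and compute all depths. By (c), we can therefore find such a tree. Label each splitter by its path from the root, writing 0 for left and 1 for right, followed by a 1 and then by zeros up to a common length. These labels are positive and increasing. They have $O(\log t)$ bits, so one cell per possible label converts them to words.

Each row appends to its key the label of the largest splitter not above it, or zeros if there is none. The new buckets have at most $u/(2t)+1\le u/t$ rows. ∎

### C.3 Proof of Theorem 3 (Sublinear CoT)

**Precomputing counts.** Apply Lemma C.5 to every block, and put $u=B^{\gamma/2}$. For a constant $k\ge3$, let
$$d=\left\lfloor\frac{\log B}{4k\log\log B}\right\rfloor,\qquad h=d^k\ge(\log B)^{k-1}.$$
Divide each block into *chunks* of $h$ consecutive rows, the last possibly shorter. Every row computes how many rows of its chunk have a key at most its own.

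This is a sum of at most $h$ bits. Compute it along a $d$-ary tree of height $k$, as in B.3. Each node has a cell for every guess of its children's sums. That cell searches for a correct child guess, or a leaf, that contradicts it. There are at most $(h+1)^d\le\sqrt B$ guesses per node. So the computation takes $k$ query-free rounds, $O(1)$ other rounds and $O(B)$ cells per row.

By Lemma C.1, all preprocessing takes $k+O(\log(2/\gamma))$ layers.

**Sequential computation.** The CoT simulates a machine with $O(1)$ registers of $O(\log(NB))$ bits, using $O(1)$ tokens per instruction. A token stores the registers and the latest memory write. To read memory, a head finds the most recent write to the requested address. A head can also search the cells in the prompt. We pad the run to a fixed length. Each answer position then fetches the index of the median from the final state and reads the required bit. All this needs $O(1)$ further layers and a polynomial vocabulary.

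The machine compares two rows in $O(B)$ steps. In a block of $m$ rows, it counts the rows with key at most $\kappa$ in $O(m/h+1)$ steps. To do so, it searches each chunk for the largest key at most $\kappa$ and adds the stored count.

**Selection.** In each block $j$, maintain a set $C_j$ of candidates given by an interval of keys. Let $c=\sum_j|C_j|$, and let $r$ be the rank of the median among the candidates. While $c>32Ju$, perform the following round. We describe the case $r>c/2$; otherwise reverse the order.

1. For each nonempty $C_j$, use binary search to find the least key $\kappa_j$ such that at least $|C_j|/4$ of its rows have key at most $\kappa_j$. Choose a row $y_j$ with that key.
2. Give $y_j$ weight $|C_j|$. Find the smallest of these rows, $y$, such that the rows $y_j\le y$ have total weight at least $c/4$.
3. In every block with $y_j\le y$, discard the candidates with key below $\kappa_j$. Update $c$ and $r$.

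The blocks with $y_j\ge y$ have total weight above $3c/4$. Each has more than $3|C_j|/4-u$ candidates with key above $\kappa_j$. Hence more than $9c/16-Ju>c/2$ candidates exceed $y$. The median therefore exceeds $y$ and is not discarded.

At least $c/16-Ju\ge c/32$ candidates are discarded. Since $N/J\le B^2$, there are $O(\log B)$ rounds.

Step 2 needs $O(J)$ comparisons, by repeated halving with linear-time selection (Blum et al., 1973). A round thus costs $O(N\log B/h+JB)$ steps. After the last round, enumerate the at most $32Ju$ candidates, with one search each, and select among them in $O(JuB)$ steps. The total length is
$$O\!\left(\frac{N\log^2B}{h}+JB(u+\log B)\right)=O\!\left(\frac{N}{(\log B)^{k-3}}+B^{1+\gamma}\right).$$
The depth is $k-3+L_0$ for some $L_0=O(\log(2/\gamma))$. Take $k=L-L_0+3$. ∎

### C.4 Proof of Theorem 4 (Superlinear Lower Bound)

We may assume that $\eta<2^{1-L}$ and that the CoT length $K$ is at most $NB$. An activation is determined by the positions and tokens at the $O(1)$ leaves of its tree of attention choices. Hence only $N^{O(1)}$ activation values can occur. This is our only use of the vocabulary bound.

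Let $q$ be a power of two with $N^\varepsilon\le q<2N^\varepsilon$, where $\varepsilon>0$ is sufficiently small in terms of $L,a,\eta$.

**Instances.** Let $M$ be the power of two in $(N/4,N/2]$. Use the following rows:

- $M$ *data rows*, which begin with 01 and have variable remaining bits;
- $M-1$ rows consisting of one variable bit, called a *switch*, followed by zeros;
- $\lfloor N/2\rfloor-M$ all-zero rows;
- all-one rows for the remainder.

If $Z$ switches are zero, the median is the data row of rank $M-Z$.

We maintain a partition of the data rows into groups of equal size, initially a single group. A *bundle* is the set of variables of one group in one column. Each switch is a bundle by itself. Every bundle will be either entirely free or fixed to one common value.

A *restriction step* splits every group uniformly at random into $q$ equal groups. It then independently keeps each free bundle with probability $1/q$, and otherwise fixes it to a uniform common bit.

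**Lemma C.6.** *Consider $N^{O(1)}$ decision lists of constant width $w$, in which no term contains two variables of one bundle. With probability $1-o(1)$, after a restriction step each lookup depends on only $O(1)$ variables.*

*Proof.* View terms as sets of literals. A *sunflower* is a family of sets whose pairwise intersections all equal one *core*. Removing the core from its members gives the *petals*.

Put $k=\lceil\log^2N\rceil$ and scan one list in order. Drop a term if it repeats a retained term, or contains the core of a sunflower of $k$ previously retained terms. The retained terms contain no sunflower of size $k+1$, since its last member would have been dropped. By the sunflower lemma (Erdős and Rado, 1960), there are $O(k^w)$ retained terms. Let $V$ be their set of variables.

For a constant $C$, the probability that some new bundle contains $C$ variables of $V$ is at most $|V|^Cq^{1-C}$. The probability that $C$ bundles meeting $V$ are kept is at most $|V|^Cq^{-C}$. Choose $C$ so that both probabilities remain $o(1)$ after summing over all lists. Then at most $C^2$ variables of each $V$ stay free.

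It remains to show that a dropped term is never the first true term. This is clear for repetitions. For any other dropped term, fix a sunflower that caused it to be dropped. Condition on a partition with fewer than $C$ variables of $V$ in each bundle.

Each variable occurs in at most two petals, once with each sign. We can therefore greedily choose $\Omega(k)$ petals that touch pairwise disjoint sets of bundles. The variables of one petal lie in different bundles, so the restriction makes that petal true with probability at least $4^{-w}$. These events are independent.

Thus some petal becomes true, except with probability $e^{-\Omega(\log^2N)}$. This bound survives a union bound over all lists and terms. If a dropped term is then true, so is the core, and hence so is an earlier retained term. ∎

**Treating the layers.** We perform $L$ stages. At the start of stage $l$, every prompt activation below layer $l$ depends on $O(1)$ free variables, no two in the same bundle. This holds for $l=1$.

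Form the lists of Fact B.1 for all heads in layers at most $l$, all possible queries and all visible prefixes of the prompt. Perform a restriction step and apply Lemma C.6. Every layer-$l$ prompt activation now depends on $O(1)$ variables. Indeed, its query depends on $O(1)$ variables, and each of the $O(1)$ values of that query leads to $H$ lookups.

If $l<L$, we restore the condition on bundles. Let $g$ be the current group size, and let $g'$ be the largest power of two at most $\sqrt g/q^{2L}$. Randomly split every group into groups of size $g'$. Fix to zero each new bundle that contains two variables on which one layer-$l$ prompt activation depends. Call the variables so fixed *lost*.

There are $O(NB)$ relevant pairs of variables, and each stays in one bundle with probability at most $g'/g$. The expected number of lost variables is therefore
$$O(NB\,g'^2/g)=O(NB/q^{4L}).$$

We take a square root $L-1$ times in all, so the final group size satisfies
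$$g_*\ge N^{2^{1-L}}/q^{O(L)}.$$
For small $\varepsilon$, all the splits are thus well defined. After stage $L$, every lookup that the CoT can make depends on $O(1)$ variables. Its answer is consequently computed by a decision tree of depth $O(K)$.

**Counting free variables.** For the analysis, toss the keep-coins also for bundles that are already fixed. A variable *survives* if all $L$ of its coins say to keep it. It is free at the end if it survives and is not lost. By the Chernoff and Markov inequalities, with probability $1-o(1)$ all stages succeed and:

- at least $R=M/(2q^L)$ switches are free;
- every data row has at least $B/(2q^L)$ surviving variables;
- at most $NB/q^{3L}$ variables are lost.

Fix such an outcome. Call a data row *good* if it has at least $B/(4q^L)$ free variables. At most $4N/q^{2L}=o(R)$ rows are not good. Within a final group, either all rows are good or none is.

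**A hard input.** Set all free data variables to zero. Rows in the same final group are now equal. By choosing the switches, we can place the median at any of at least $R$ consecutive data ranks, which we call *attainable*.

Choose an attainable rank $r$, and let $p$ be the value at that rank. Let $U$ be the set of data rows equal to $p$, and let $v$ be the number of data rows below $p$. Run the decision tree on this input. Then change every unqueried free data variable to 1.

The answer is unchanged, so at least $r$ data rows are still at most $p$. Values only increase, so at least $r-v$ rows of $U$ are unchanged. All free variables of those rows were queried. It remains to choose $r$.

- Suppose some class of equal rows contains a good row and ends at an attainable rank. Take that rank as $r$. Then all of $U$ is unchanged, including a whole group of $g_*$ good rows.
- Otherwise, every good row of attainable rank belongs to the class at the highest attainable rank. Take that rank as $r$. Then $r-v\ge R-o(R)$, so at least $R-o(R)$ good rows are unchanged.

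In both cases,
$$K=\Omega\big(\min(g_*,R)\,B/q^L\big)\ge B\,N^{2^{1-L}}/q^{O(L)}.$$
For small enough $\varepsilon$, this proves the theorem. ∎

### C.5 Proof of Theorem 5 (Unrestricted Vocabulary)

A *probe* takes a row and a known bit string. It returns their first difference, or reports that the row begins with that string. Two heads in one layer perform a probe. One finds the first 1 where the string has 0, and the other finds the first 0 where it has 1.

Each CoT token stores the entire history, and its embedding specifies the next probe. After padding to a fixed length, the answer positions read their bits from the last such token. It therefore suffices to find the median with $O(N+B)$ probes.

Maintain a known prefix of the median, a set of $m$ candidates with that prefix, and the median's rank among them. If $m=1$, read the remaining bits. Otherwise let $b$ be the smaller of $\lfloor m/2\rfloor$ and the number of remaining columns. A candidate's *segment* consists of its next $b$ bits.

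**Finding a pivot.** Keep a string $\sigma$, initially empty, and a stack of $|\sigma|\le b$ rows. The segment of the $j$-th row from the bottom begins with $\sigma_1\dots\sigma_j$. Probe each candidate's segment against $\sigma$ in turn.

1. If it agrees and $|\sigma|<b$, read its next bit, append that bit to $\sigma$, and push the row.
2. If it agrees and $|\sigma|=b$, label the row with $\sigma$.
3. If it first differs at position $e$, pop the top row. Give both rows the $b$-bit label $\sigma_1\dots\sigma_{e-1}10\dots0$, which lies weakly between their segments. Then delete the last bit of $\sigma$.

This uses $O(m)$ probes and labels at least $m-b\ge m/2$ rows. Let $\tau$ be a median of their labels, which requires no further probes. At least $m/4$ rows have label at most $\tau$. At least half of these have a segment at most their label. So at least $m/8$ segments are at most $\tau$, and symmetrically at least $m/8$ are at least $\tau$.

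**Making progress.** Probe every segment against $\tau$. If the median's segment differs from $\tau$, discard at least $m/8$ candidates. Otherwise extend the known prefix by $\tau$ and keep the matching candidates.

Each phase costs $O(m)$ probes. Every phase but the last either discards $\Omega(m)$ rows or determines $\Omega(m)$ further bits. The total is $O(N+B)$. ∎
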